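# Trading observations for coalescing points in the estimation of smooth eigenvectors

Claude

*Autonomous unpublished manuscript*

## Summary

Coalescing eigenvalues are usually treated as an obstacle to estimating smooth eigenvectors. We show that in high dimensions they can be indispensable. Consider $T$ independent centred Gaussian $N$-vectors with a time-varying covariance matrix. Its eigenvalues lie in $[1,2]$, and both they and the eigenvector matrix move at speed at most one. Suppose that the eigenvalues coalesce at most $c\leqslant N^2$ times, counted by pairs. Then every estimator of the $N$ eigenvector functions, even one that knows the eigenvalues, has a worst-case root mean squared error per eigenvector of order at least
$$\min\{1,\ (N^2/T)^{1/3},\ (N^3/T^2)^{1/7},\ (N^4/cT^2)^{1/8}\}.$$
For all $N$, $T$ and $c$ we construct eigenvalue functions, and an estimator tailored to them, that attain this bound within a factor of order $\log^{1/4}(2+c/N)$. Thus the best spectrum without coalescing points permits consistent estimation exactly when $T\gg N^{3/2}$. With $N^2$ well-placed coalescing points, $T\gg N\log N$ suffices. The lower bound also holds for spectral density matrices.

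*Some key words*: Eigenvalue crossing; High-dimensional covariance matrix; Local stationarity; Minimax lower bound; Spectral decomposition.

## 1. Introduction

The accuracy of a sample eigenvector depends on how far its eigenvalue lies from the rest of the spectrum; see Davis & Kahan (1970). For a matrix-valued function
$$\Gamma(u)=\Pi(u)\Lambda(u)\Pi(u)^{\mathrm T}=\sum_{j=1}^N\lambda_j(u)\Pi_j(u)\Pi_j(u)^{\mathrm T},\qquad u\in[0,1],\tag{1}$$
this distance vanishes wherever two eigencurves $\lambda_j$ coalesce. One might therefore expect the eigenfunctions $\Pi_j$ to be easiest to estimate when the eigencurves never meet.

Motta et al. (2023) estimate the eigenfunctions by diagonalizing a local covariance estimate. They set aside neighbourhoods of the coalescing points, and join the remaining pieces with a $\sqrt2$ rule for signs and labels. They describe coalescence as a curse, because $c$ such points allow $N!^{c+1}$ labellings. Their error bound is $(\theta\chi/\kappa)^{1/2}$, where $\theta$ is the normalized spectral-norm error of the local estimate, $\chi$ is the speed of the eigenfunctions, and $\kappa$ measures the separation of the eigencurves.

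Their emphasis is on a few leading eigenfunctions. Recovering all $N$ in this way is expensive, since a bounded spectrum has a gap of size $O(1/N)$ at every $u$. Their rule (24) then sets aside all of $[0,1]$ unless $\theta=O(1/N)$. At the usual rate $\theta\asymp(N/T)^{1/3}$ for Lipschitz covariance functions, this requires $T\gtrsim N^4$.

We ask how far such a result can be improved when both the estimator and the separation condition may be changed. Any separation condition selects a family of eigencurves. The limit is therefore set by a lower bound valid for *every* choice of eigencurves, together with an example that attains it.

The answer is governed by the number $c$ of coalescences, counted by pairs. Put $\bar c=\min(c,N^2)$. For independent Gaussian data, eigenvalues in $[1,2]$ and first derivatives bounded by one, consistent estimation of all eigenfunctions requires
$$T\gg \frac{N^2}{(N+\bar c)^{1/2}}.\tag{2}$$
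For suitably designed eigencurves, known to the statistician, (2) is sufficient after multiplying its right-hand side by $\log(2+\bar c/N)$. In particular, any sequence of models in this class that can be estimated consistently from $T=O(N^{3/2})$ observations must have $c\gg N^4/T^2$. We also determine the best attainable error for every $N$, $T$ and $c$, up to the fourth root of the same logarithm.

It is a classical idea that changing variances help to identify *fixed* directions. It underlies common principal components (Flury, 1986), nonstationary source separation (Pham & Cardoso, 2001) and the sensitivity analysis of joint diagonalization (Afsari, 2008). Closest in spirit to this paper, Bi et al. (2026) study how variance changes across environments reduce the sample complexity of source separation from quadratic to linear, assuming a common mixing matrix. For moving eigenvectors, Hu & Yao (2021) give rates for sparse principal subspaces, and Chen et al. (2024) propose another way to detect coalescing regions. To our knowledge, no earlier result bounds the attainable accuracy by the number of coalescences, or identifies the threshold $N^{3/2}$ for distinct eigenvalues.

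We write $\|A\|$ for the Frobenius norm and $\rho(A)$ for the spectral norm, and $a\gg b$ means $a/b\to\infty$. The letter $C$ denotes an absolute constant that may change between occurrences. All proofs are in the Supplementary Material following §3.

## 2. Staircase eigencurves and nested estimation

### 2.1. *Two ways of gaining information*

We begin with an informal explanation of (2). The information about a rotation in the plane of $\Pi_j$ and $\Pi_k$ is proportional to $T\int(\lambda_j-\lambda_k)^2$. If the curves never meet, a typical neighbouring pair encloses an area of order at most $1/N$. A constant gap with this area has squared integral $N^{-2}$. A short pulse with unit slope and the same area has squared integral of order $N^{-3/2}$. So gaps should stay almost closed and open in turn.

The second gain comes from letting $m$ neighbours share one pulse of area $m/N$. Each eigenvector must then be distinguished from about $m$ others, which suggests $T\asymp m(N/m)^{3/2}$. Sharing costs about $c=Nm$ crossings, so $T\asymp N^2/\sqrt c$.

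The pulses, however, can be far smaller than the spectral-norm error of a local covariance estimate, and the eigenvectors move between pulses. We therefore nest pulses of several sizes. Each size reduces the dimension enough to make the next smaller size visible.

Fix $\alpha=1/200$ and $B=2^{18}$; constants are not optimized. The construction depends on a small target accuracy $\epsilon$ and two integers $m$ and $L$. With $x=m/N$, we require
$$m=L=1,\qquad\text{or}\qquad m\geqslant2,\quad L\geqslant 2B\log m,\quad xL\leqslant\epsilon.\tag{3}$$
For $\ell\geqslant1$, divide the indices into blocks of $m_\ell=mB^{\ell-1}$ consecutive integers, the last possibly shorter. Put
$$x_\ell=m_\ell/N,\qquad b_\ell(j)=\lfloor (j-1)/m_\ell\rfloor,\qquad G_\ell(j)=\{k:b_\ell(k)=b_\ell(j)\}.$$
At level zero put $G_0(j)=\{j\}$, but $x_0=x$ and $b_0=b_1$.

Let $h_\ell=4^{-\ell}\epsilon$. Let $D$ be the least $\ell\geqslant1$ with $x_\ell\geqslant h_\ell$, and put $\gamma=x_D$. The *active* levels are $1,\ldots,D-1$, together with level zero if $m\geqslant2$.

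### 2.2. *Staircases that keep the blocks apart*

Let $L_0=L$, and $L_\ell=1$ for $\ell\geqslant1$. At an active level define
$$v_\ell=(h_\ell x_\ell/L_\ell)^{1/2},\qquad q_\ell=B\big\lceil\{h_\ell/(x_\ell L_\ell)\}^{1/2}\big\rceil,\qquad a_\ell=\alpha2^{-\ell}v_\ell .$$
*Cell* $n$ is the interval $[nv_\ell,(n+1)v_\ell]$. *Slot* $s$ consists of the $2L_\ell$ cells starting with cell $2L_\ell s$, regarded as $L_\ell$ consecutive pairs. Slot $s$ *belongs to* $j$ if $q_\ell$ divides $s+b_\ell(j)+1$.

Each index has a word $\sigma(j)\in\{-1,1\}^{L_\ell}$. For $\ell\geqslant1$ the word is the single symbol $1$; level zero is treated in §2.3. To cell $n$ in slot $s$ attach the integer
$$z_n=\lfloor\{s+b_\ell(j)\}/q_\ell\rfloor+y_n .$$
Here $y_n=0$ unless the slot belongs to $j$. If it does, the values of $y_n$ on its $i$th pair of cells are $(0,1)$ when $\sigma_i(j)=1$, and $(1,0)$ when $\sigma_i(j)=-1$.

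Fix a smooth function $H$ with $H=0$ on $(-\infty,1/2]$, $H=1$ on $[1,\infty)$, and $0<H'\leqslant4$ in between. On cell $n$ set
$$f_{\ell j}(u)=z_n+(z_{n+1}-z_n)H(u/v_\ell-n).$$
The eigencurves are
$$\lambda_j(u)=1+\tfrac12\gamma\, b_D(j)+\tau_j+\sum_{\ell\ \mathrm{active}}a_\ell f_{\ell j}(u),\tag{4}$$
where $0<\tau_1<\cdots<\tau_N\leqslant\gamma/100$. At each level a block climbs one step just after the block above it has done so. When $m=1$, the curves never meet.

### 2.3. *Letting eigenvalues coalesce within a block*

When $m\geqslant2$, choose the level-zero words so that
$$\sigma(j)^{\mathrm T}\sigma(k)\leqslant L/2\qquad\text{for } k\in G_1(j),\ k\neq j.\tag{5}$$
Such words exist: by Hoeffding's inequality, $m$ random words violate (5) with probability at most $m^2e^{-L/8}<1$. Also choose the $\tau_j$ so that $1,\tau_1/a_0,\ldots,\tau_N/a_0$ are linearly independent over the rationals. Members of a block now take different routes from one step to the next, and they cross only one another.

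### 2.4. *Estimating the eigenfunctions*

Split the observation times into the disjoint sets $\mathcal T_\ell=\{t\leqslant T:t\equiv2^\ell \bmod 2^{\ell+1}\}$. Fix $j$ and $u$, and write $G_\ell=G_\ell(j)$.

*Step* 1. Start at time $u$ and visit the active levels in increasing order. At level $\ell$, choose a slot $J_\ell\subset[0,1]$ belonging to $j$ whose left endpoint $u_\ell$ is within $8Bh_\ell$ of the current time, and move to $u_\ell$. Call the final time $u_D$.

*Step* 2. Take an interval in $[0,1]$ of length $\alpha h_D$ that contains $u_D$. Let $\widetilde\Gamma$ be the average of $Y_tY_t^{\mathrm T}$ over $n_D=\lfloor\alpha Th_D2^{-D-1}\rfloor$ members of $\mathcal T_D$ with $t/T$ in this interval. Let $\widehat P_D$ project onto the eigenvectors of $\widetilde\Gamma$ whose ranks, in increasing order of eigenvalue, lie in $G_D$.

*Step* 3. Visit the active levels in decreasing order. For the $i$th cell of $J_\ell$, let $\widetilde\Gamma_i$ be the average of $Y_tY_t^{\mathrm T}$ over $n_\ell=\lfloor Tv_\ell2^{-\ell-2}\rfloor$ members of $\mathcal T_\ell$ with $t/T$ in the first half of that cell. Form
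$$S_\ell=\frac1{L_\ell v_\ell}\sum_{i=1}^{L_\ell}\sigma_i(j)\,(\widetilde\Gamma_{2i}-\widetilde\Gamma_{2i-1}).\tag{6}$$
Compress $S_\ell$ to the range of $\widehat P_{\ell+1}$, and let $\widehat P_\ell$ project onto the leading $|G_\ell|$ eigenvectors of the compression. The last projector obtained has rank one. Let $\widehat\pi_j(u)$ be a unit vector in its range.

*Step* 4. Compute $\widehat\pi_j(g/K)$ for $g=0,\ldots,K$, where $K=\lceil1/\epsilon\rceil$. Following Motta et al. (2023), reverse each vector in turn if it is farther than $\sqrt2$ from its predecessor. Between $g/K$ and $(g+1)/K$, interpolate with weights $1-H(Ku-g)$ and $H(Ku-g)$. The result is $\widehat\Pi_j$.

Differences of covariance matrices were used by Paulraj & Kailath (1986) to remove unknown noise. In (6) they remove the slowly varying error inherited from earlier steps, which can be much larger than the pulse itself.

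## 3. Estimation theory

### 3.1. *Conditions and earlier bounds*

For a fixed covariance matrix, Cai et al. (2013) and Vu & Lei (2013) obtain lower bounds for eigenspaces from packings and Fano's inequality. Wahl (2020) gives bounds for any prescribed spectrum. We use the packing method, and the new step is to find nearly indistinguishable groups in an arbitrary arrangement of curves. That step is akin to the principle that families with few sign changes have small packings (Haussler, 1995). Our analysis of Step 2 uses the reduced resolvent, as in relative perturbation bounds (Jirak & Wahl, 2020).

We observe independent vectors $Y_t\sim\mathcal N\{0,\Gamma(t/T)\}$, $t=1,\ldots,T$, with $\Gamma$ as in (1) and $N\geqslant2$. This is model (30) of Motta et al. (2023) with $r=N$ factors and independent innovations.

*Condition* 1. The orthogonal matrix function $\Pi$ is twice continuously differentiable, and $\rho\{\Pi'(u)\}\leqslant1$ for all $u$.

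*Condition* 2. The eigencurves are twice continuously differentiable, with $1\leqslant\lambda_j\leqslant2$ and $|\lambda_j'|\leqslant1$. There are at most $c$ triples $(j,k,u)$ with $j<k$ and $\lambda_j(u)=\lambda_k(u)$, where $c=\infty$ is allowed.

As in the bounds of Motta et al. (2023), only first derivatives are constrained in size. Our $c$ counts their coalescing points whenever each point involves a single pair of curves.

For given eigencurves, define the minimax error by
$$\mathcal R(\Lambda)^2=\inf_{\widehat\Pi}\ \sup_{\Pi}\ \frac1N\sum_{j=1}^N E\min_{\iota=\pm1}\int_0^1\|\iota\widehat\Pi_j(u)-\Pi_j(u)\|^2\,du .$$
The supremum is over Condition 1, and the estimator may depend on $\Lambda$.

### 3.2. *A lower bound for all eigencurves*

With $1/0=\infty$, put
$$\epsilon^*=\min\left\{1,\ \Big(\frac{N^2}{T}\Big)^{1/3},\ \Big(\frac{N^3}{T^2}\Big)^{1/7},\ \Big(\frac{N^4}{\bar c\,T^2}\Big)^{1/8}\right\}.\tag{7}$$

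**Theorem 1.** *Every $\Lambda$ satisfying Condition 2 has $\mathcal R(\Lambda)\geqslant\epsilon^*/C$. The same bound holds if $Y_1,\ldots,Y_T$ instead come from a stationary centred Gaussian process with spectral density $\Sigma(\omega)=\Gamma(2|\omega|)$, $|\omega|\leqslant1/2$. In both models it remains true if the sign $\iota$ is replaced by a complex phase chosen separately at each $u$.*

Thus even perfect signing cannot overcome the bound. It also applies to the expected square of the maximum error over $j$ and $u$, which is a larger loss. In a factor model with $r\geqslant2$ factors and independent idiosyncratic noise, it holds with $r$ in place of $N$, because appending coordinates and adding such noise supplies no information.

For distinct *constant* eigenvalues, the proof gives the stronger bound $\min\{1,(N^2/T)^{1/3}\}/C$. Such spectra require $T\gg N^2$.

### 3.3. *Attaining the bound*

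**Theorem 2.** *In the independent model, for all $N\geqslant2$, $T\geqslant1$ and $c\geqslant0$, there are infinitely differentiable eigencurves satisfying Condition 2 for which*
$$\mathcal R(\Lambda)\leqslant C\min\left[1,\ \Big(\frac{N^2}{T}\Big)^{1/3},\ \Big(\frac{N^3}{T^2}\Big)^{1/7},\ \Big\{\frac{N^4\log^2(2+\bar c/N)}{\bar c\,T^2}\Big\}^{1/8}\right].$$
*At each coalescing point exactly one pair of these curves meets, and it does so with unequal slopes.*

The two theorems agree up to constants when $c=O(N)$, and also when $T\geqslant\bar c^{\,7/2}/N^2$. In all cases they agree within $C\log^{1/4}(2+\bar c/N)$. For $\bar c\geqslant N$, the nontrivial regimes of (7) are as follows.

| Sample size | $\epsilon^*$ |
|---|---|
| $N^2/\bar c^{\,1/2}\leqslant T\leqslant \bar c^{\,7/2}/N^2$ | $N^{1/2}\,\bar c^{\,-1/8}\,T^{-1/4}$ |
| $\bar c^{\,7/2}/N^2\leqslant T\leqslant N^5$ | $N^{3/7}\,T^{-2/7}$ |
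| $T\geqslant N^5$ | $N^{2/3}\,T^{-1/3}$ |

**Corollary 1.** *In the independent model, let $T$ and $c$ depend on $N\to\infty$.*

(i) *Eigencurves with no coalescing point, satisfying Condition 2 and $\mathcal R(\Lambda)\to0$, exist if and only if $T\gg N^{3/2}$.*

(ii) *For eigencurves satisfying Condition 2 and $\mathcal R(\Lambda)\to0$ to exist, (2) is necessary, and $T\gg N^2(N+\bar c)^{-1/2}\log(2+\bar c/N)$ is sufficient.*

Theorem 2 follows by choosing the parameters in the next result.

**Proposition 1.** *There is an absolute constant $\epsilon_0>0$ with the following property. Assume the independent model, (3), $0<\epsilon\leqslant\epsilon_0$ and*
$$T\geqslant N\epsilon^{-3}\min\big[x^{-1},\{L/(\epsilon x)\}^{1/2}\big].\tag{8}$$
*Then the curves (4) satisfy Condition 2 with $c=N(m-1)L/\epsilon$. For every $\Pi$ satisfying Condition 1, the estimator of §2.4 obeys*
$$\max_{j\leqslant N}E\min_{\iota=\pm1}\int_0^1\|\iota\widehat\Pi_j-\Pi_j\|^2\,du\leqslant C\epsilon^2 .$$

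Theorem 2 is an attainability result: its eigencurves depend on $N$, $T$ and $c$, and its estimator uses their blocks, slots and words. We have not removed the logarithm when $c\gg N$, and for spectral densities we prove only the lower bound.

## Supplementary material

### S1. *Proof of Theorem 1*

Let $h=1/\lceil1/\epsilon^*\rceil$, so that $\epsilon^*/2\leqslant h\leqslant\epsilon^*$. Partition $(0,1]$ into windows $I$ of length $h$.

**Lemma S1.** *There is an integer $p\geqslant1$ such that at least half of the windows $I$ have the following property. There are disjoint index sets $G$ of size $2p$, covering at least $N/16$ indices, and for each $G$ an eigencurve $\lambda_G$, such that*
$$T\int_I(\lambda_j-\lambda_G)^2\,du+\sum_{t:\,t/T\in I}(\lambda_j-\lambda_G)^2(t/T)\leqslant Cp/h^2\qquad(j\in G).\tag{S1}$$

*Proof.* Put $k=\min\{N,\lceil4+64\bar ch/N\rceil\}$ and $p=\max(1,\lfloor k/4\rfloor)$. Then $p\geqslant k/8$ and $2p\leqslant\max(2,k/2)$.

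At least half of the windows contain at most $2ch$ coalescences. Fix one of them. Sort the curves by their means over $I$, and form $n=\lfloor N/k\rfloor\geqslant N/(2k)$ groups of $k$ consecutive curves. The ranges of the means within the groups sum to at most one. Hence at least $3n/4$ groups have range at most $4/n\leqslant8k/N$. Call these groups narrow.

Suppose that $k\geqslant Nh$. Two curves in a narrow group then differ by at most $8k/N+2h\leqslant10k/N$ throughout $I$. Take any $2p$ members as $G$ and any member as $\lambda_G$.

Suppose that $k<Nh$. Then $k<N$, so $k\geqslant4+64\bar ch/N$. This forces $\bar c<N^2$, and hence $c=\bar c$. The window therefore contains at most $Nk/32\leqslant nk^2/16$ coalescences. At least $n/2$ groups are both narrow and have at most $k^2/4$ internal coalescences. In each of these, some curve $\lambda_G$ meets at most $k/2$ of the others in $I$. Choose $G$ from among this curve and those it does not meet. For $j\in G$, the difference $\lambda_j-\lambda_G$ does not change sign. Its absolute integral is thus $h$ times the absolute difference of the means.

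In both cases the sets cover at least $pn\geqslant N/16$ indices, and $f=\lambda_j-\lambda_G$ satisfies
$$\int_I|f|\leqslant A:=10hk/N .$$
Let $M=\sup_I|f|$. Since $|f'|\leqslant2$, we have $|f|\geqslant M/2$ on a subinterval of length $\min(h,M/4)$. Thus $M\leqslant\max\{2A/h,(8A)^{1/2}\}$. Using $\int_If^2\leqslant AM$, we get
$$\frac{Th^2}{k}\int_If^2\leqslant C\Big(\frac{Th^3k}{N^2}+\frac{Th^{7/2}k^{1/2}}{N^{3/2}}\Big)\leqslant C\Big(\frac{Th^3}{N^2}+\frac{Th^{7/2}}{N^{3/2}}+\frac{Th^4\bar c^{\,1/2}}{N^2}\Big)\leqslant C.\tag{S2}$$
The second inequality uses $k\leqslant5+64\bar ch/N$ and $\bar c\leqslant N^2$. The third uses $h\leqslant\epsilon^*$.

Finally, the sum in (S1) is at most $T\int_If^2+\int_I|(f^2)'|+\sup_If^2\leqslant T\int_If^2+5$. ∎

**Lemma S2.** *For each $p\geqslant1$ there is a finite set $\mathcal X$ of at least $e^{2p^2}$ real $p\times p$ matrices, each of spectral norm at most one, with mutual Frobenius distances at least $\sqrt p/200$.*

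*Proof.* Take a maximal separated subset of the spectral unit ball. A standard Gaussian matrix $Z$ has $E\rho(Z)\leqslant2\sqrt p$ (Vershynin, 2012, Theorem 5.32). So $Z/(3\sqrt p)$ lies in that ball with probability at least $1/3$.

The Euclidean unit ball in dimension $d$ has volume at most $(2\pi e/d)^{d/2}$. Hence $Z/(3\sqrt p)$ lies in any given Frobenius ball of radius $\sqrt p/200$ with probability at most $(3\sqrt e/200)^{p^2}\leqslant40^{-p^2}$. By maximality, $|\mathcal X|\geqslant40^{p^2}/3\geqslant e^{2p^2}$. ∎

For each pair $(I,G)$ in Lemma S1, draw $X_{I,G}$ independently and uniformly from $\mathcal X$. Let $A_{I,G}$ equal
$$\begin{pmatrix}0&-X_{I,G}^{\mathrm T}\\X_{I,G}&0\end{pmatrix}$$
on the coordinates in $G$, and zero elsewhere. Take a smooth $\psi_I$ with values in $[0,1]$, supported inside $I$, equal to one on its middle third, and with $|\psi_I'|\leqslant4/h$.

Let $\delta=\beta h$, where $\beta\leqslant1/4$ is an absolute constant chosen below. Set
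$$\Pi(u)=\exp\Big\{\delta\sum_{(I,G)}\psi_I(u)A_{I,G}\Big\}.$$
Every such path satisfies Condition 1.

Condition on all the matrices except one $X_{I,G}$. For an orthogonal $U$ and any $M$, we have $\|UMU^{\mathrm T}-M\|\leqslant2\rho(U-\mathrm I)\|M\|$. Apply this to the $G$-block of $\Lambda-\lambda_G\mathrm I$. Two values of $X_{I,G}$ give covariance functions that agree outside $I$, and within $I$ they satisfy
$$\|\Gamma_1(u)-\Gamma_2(u)\|^2\leqslant16\delta^2\sum_{j\in G}\{\lambda_j(u)-\lambda_G(u)\}^2.\tag{S3}$$

For centred Gaussian laws with covariance matrices $V_1,V_2\succeq\mathrm I$, the sum of the two Kullback–Leibler divergences is
$$\tfrac12\mathrm{tr}\{V_1^{-1}(V_1-V_2)V_2^{-1}(V_1-V_2)\}\leqslant\tfrac12\|V_1-V_2\|^2.$$
Apply this to the whole sample. In the independent model, $\|V_1-V_2\|^2=\sum_t\|(\Gamma_1-\Gamma_2)(t/T)\|^2$.

In the stationary model, the blocks of $V_i$ are $\int_{-1/2}^{1/2}\Sigma_i(\omega)e^{2\pi\mathrm i(t-s)\omega}d\omega$. Again $V_i\succeq\mathrm I$, and Parseval's identity gives $\|V_1-V_2\|^2\leqslant T\int_0^1\|\Gamma_1-\Gamma_2\|^2du$.

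In both models, (S1) and (S3) bound the divergences by $C\beta^2p^2$. Choose $\beta$ so that this is at most $p^2/4$. By Fano's inequality, any rule for identifying $X_{I,G}$ errs with probability at least
$$1-(p^2/4+\log2)/(2p^2)\geqslant1/2.$$

Consider the pseudometric defined by
$$d_{I,G}(\Pi,\Pi^\dagger)^2=\sum_{j\in G}\int_I\min_{|z|=1}\|z\Pi_j(u)-\Pi_j^\dagger(u)\|^2\,du .$$
Under every hypothesis, $\Pi_j$ is within $1/4$ of the $j$th coordinate vector. Between two hypotheses the minimum is therefore attained at $z=1$. For matrices of spectral norm at most one, the exponential series gives
$$\|e^{\delta A}-e^{\delta A^\dagger}\|\geqslant(2-e^\delta)\,\delta\|A-A^\dagger\|\geqslant\delta\|A-A^\dagger\|/2.$$
So distinct hypotheses have $d_{I,G}^2\geqslant h\delta^2p/C$.

Apply Fano's bound to the hypothesis nearest to $\widehat\Pi$. It shows that $E\,d_{I,G}(\widehat\Pi,\Pi)^2\geqslant h\delta^2p/C$ under the prior. There are at least $1/(2h)$ windows in Lemma S1, each with at least $N/(32p)$ sets $G$. Summing and dividing by $N$ gives a Bayes risk of at least $\delta^2/C$. This proves Theorem 1. ∎

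For distinct constant eigenvalues we have $k\leqslant4$ and $M\leqslant A/h$. Only the term $Th^3/N^2$ then appears in (S2), and we may take $h\asymp\min\{1,(N^2/T)^{1/3}\}$. This proves the last remark of §3.2.

### S2. *Properties of the eigencurves*

From now on, assume the hypotheses of Proposition 1, with $\epsilon_0$ sufficiently small.

At an active level $x_\ell L_\ell\leqslant h_\ell$. Consequently
$$2L_\ell v_\ell\leqslant2h_\ell,\qquad 2Bh_\ell\leqslant2L_\ell v_\ell q_\ell\leqslant4Bh_\ell,\qquad q_\ell\geqslant B,\qquad v_\ell/q_\ell\leqslant x_\ell/B.\tag{S4}$$
The first two quantities are the length of a slot and the period with which the slots belonging to $j$ recur. In particular, Step 1 is feasible.

If $\ell-1$ and $\ell$ are active, then $v_{\ell-1}\leqslant2^{-8}v_\ell$ and $a_{\ell-1}\leqslant2^{-7}a_\ell$. For $\ell=1$ this uses $L\geqslant B$. If any level is active, the highest is $D-1$, and so
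$$v_\ell\leqslant h_{D-1}\leqslant4\gamma,\qquad\gamma\leqslant4Bh_D.\tag{S5}$$
In all cases $h_D\leqslant\gamma\leqslant1$.

We next check the sample sizes. If $xL\leqslant\epsilon$, which holds whenever some level is active, then (8) gives
$$N/T\leqslant\epsilon^{7/2}(x/L)^{1/2}\leqslant2^9\,4^{-\ell}h_\ell^{7/2}(x_\ell/L)^{1/2}\qquad(\ell\geqslant0).$$
At active levels it follows that $2^\ell m_{\ell+1}/(TL_\ell v_\ell)\leqslant C2^{-\ell}h_\ell^2v_\ell^2$. At level $D$ it follows that $2^DN/T\leqslant C\gamma h_D^3$.

If $xL>\epsilon$, then $m=D=1$, and the last inequality follows directly from (8). Since $L_\ell v_\ell^2\leqslant1$, every number rounded down in §2.4 is at least $1/(C\epsilon^2)$. Therefore
$$\frac{m_{\ell+1}}{L_\ell n_\ell}\leqslant C2^{-\ell}h_\ell^2v_\ell^2\leqslant1,\qquad\frac N{n_D}\leqslant C\gamma h_D^2\leqslant1.\tag{S6}$$

**Lemma S3.** *The curves (4) have the following properties.*

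(i) *They are infinitely differentiable, with $1\leqslant\lambda_j\leqslant2$ and $|\lambda_j'|\leqslant1$.*

(ii) *If $b_D(j)=b_D(k)$, then $|\lambda_j-\lambda_k|\leqslant\gamma/16$. If $b_D(k)-b_D(j)=d>0$, then $\lambda_k-\lambda_j\geqslant d\gamma/2$.*

(iii) *There are at most $N(m-1)L/\epsilon$ coalescences. They occur at distinct times and with unequal slopes.*

(iv) *Fix $j$ and an active level $\ell$. Let $\mu_k$ be the value of (6) when each $Y_tY_t^{\mathrm T}$ is replaced by $\lambda_k(t/T)$. Then $|\mu_k|\leqslant2$ for all $k$, and*
$$\min_{k\in G_\ell}\mu_k-\max_{k\in G_{\ell+1}\setminus G_\ell}\mu_k\geqslant\alpha2^{-\ell-1}.$$

*Proof.* In slot $s$, with $b=b_\ell(j)$, we have
$$\lfloor(s+b)/q_\ell\rfloor\leqslant z_n\leqslant\lfloor(s+b+1)/q_\ell\rfloor,\qquad|z_{n+1}-z_n|\leqslant1.\tag{S7}$$
Since $f_{\ell j}$ is a convex combination of $z_n$ and $z_{n+1}$, the inequality $b_\ell(j)<b_\ell(k)$ implies $f_{\ell j}\leqslant f_{\ell k}$. For $\ell\geqslant1$, equal block numbers give equal functions.

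Call a slot belonging to $j$, together with the preceding cell, a *stretch* of $j$. The function $f_{\ell j}$ is constant between stretches. On each stretch it stays between two consecutive integers.

(i) On $[0,1]$ we have $0\leqslant f_{\ell j}\leqslant(s+b+2)/q_\ell$, where $s\leqslant1/(2v_\ell)$ and $b\leqslant1/x_\ell$. By (S4), $0\leqslant a_\ell f_{\ell j}\leqslant\alpha2^{-\ell}$. Also $|a_\ell f_{\ell j}'|\leqslant4\alpha2^{-\ell}$ and $\gamma b_D(j)<1$. Sum over $\ell$.

(ii) The second assertion follows from the monotonicity just noted. Within a level-$D$ block, $b_\ell$ takes at most $\gamma/x_\ell$ consecutive values. By (S4), (S5) and (S7), the spread of the block is at most
$$\tau_N+\sum_\ell a_\ell\{\gamma/(x_\ell q_\ell)+1\}\leqslant\gamma/100+10\alpha\gamma\leqslant\gamma/16.$$

(iii) Curves in different level-one blocks are strictly ordered. For two curves in the same block, on any level-zero cell,
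$$(\lambda_j-\lambda_k)/a_0=(\tau_j-\tau_k)/a_0+d_1+d_2H(u/v_0-n)$$
with integers $d_1$ and $d_2$. A zero requires $d_2\neq0$ and an irrational value of $H$. It is therefore simple, and unique in the cell. Rational independence prevents two pairs from sharing a zero.

Moreover, $d_2\neq0$ only on the stretches of the block. The number of coalescences is thus at most
$$\tfrac12N(m-1)(2L+1)\{2+1/(2B\epsilon)\}\leqslant N(m-1)L/\epsilon.$$

(iv) Match the sampled times in the two cells of each pair. Matched times are at most $2v_\ell$ apart, so $|\mu_k|\leqslant2$.

Constants cancel in (6), and the levels above $\ell$ contribute equally to all $k\in G_{\ell+1}$. If $\ell=0$, the remaining contribution is $\alpha\sigma(j)^{\mathrm T}\sigma(k)/L$, and (5) applies.

If $\ell\geqslant1$, level $\ell$ contributes $\alpha2^{-\ell}$ for $k\in G_\ell$. It contributes zero for the other $k\in G_{\ell+1}$, because $0<|b_\ell(k)-b_\ell(j)|<B\leqslant q_\ell$. By (S4), the slot $J_\ell$ meets at most one stretch of $k$ at each lower level. The lower levels together therefore contribute at most $\sum_{i<\ell}a_i/v_\ell\leqslant\alpha2^{-\ell}/127$ in absolute value. ∎

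### S3. *Two matrix lemmas*

For a random variable $\zeta$, write $|\zeta|_q=(E|\zeta|^q)^{1/q}$. The first lemma is standard.

**Lemma S4.** *Let $Z_1,\ldots,Z_n$ be independent centred Gaussian vectors in $\mathbb R^p$, with $p\leqslant n$ and covariance matrices of spectral norm at most $2$. Then*
$$\Big|\rho\Big\{n^{-1}\sum_i(Z_iZ_i^{\mathrm T}-EZ_iZ_i^{\mathrm T})\Big\}\Big|_8\leqslant C(p/n)^{1/2}.$$

*Proof.* The norm is at most twice the largest absolute quadratic form over a $1/4$-net of the sphere with at most $9^p$ points. By Bernstein's inequality and a union bound, it exceeds $C[\{(p+y)/n\}^{1/2}+(p+y)/n]$ with probability at most $2e^{-y}$; see Vershynin (2012, Lemmas 5.2 and 5.4, Proposition 5.16). Integrate this tail. ∎

In the next lemma the inherited error $e$ enters at first order with coefficient one. This allows arbitrarily many levels without loss in the rate.

**Lemma S5.** *Let $P$ and $\widehat P$ be orthogonal projectors of equal rank, and put $e=\rho(\widehat P-P)$. Let $M$ and $S$ be symmetric, with $MP=PM$. Let $Q$ project onto the leading $k$ eigenvectors of $M$ on the range of $P$, and suppose that their eigenvalues exceed the others on that range by at least $g>0$. Let $\widehat Q$ project onto the leading $k$ eigenvectors of the compression of $S$ to the range of $\widehat P$. Then*
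$$\rho(\widehat Q-Q)\leqslant e+e^2+\frac2g\big[3\rho(M)e^2+\rho\{\widehat P(S-M)\widehat P\}\big].$$

*Proof.* Choose orthonormal bases $V$ and $\widehat V$ of the two ranges such that $F=V^{\mathrm T}\widehat V$ is symmetric and nonnegative definite. Its eigenvalues are the cosines of the principal angles, so $\rho(\mathrm I-F)\leqslant e^2$.

We have $\widehat V=VF+(\mathrm I-P)\widehat V$, and the last term has norm $e$. Hence $\rho(\widehat V-V)\leqslant e+e^2$. Since $M$ commutes with $P$, the cross terms in $\widehat V^{\mathrm T}M\widehat V$ vanish, and
$$\rho(\widehat V^{\mathrm T}M\widehat V-V^{\mathrm T}MV)\leqslant3\rho(M)e^2.$$

Write $Q=VQ_0V^{\mathrm T}$ and $\widehat Q=\widehat V\widehat Q_0\widehat V^{\mathrm T}$. The $\sin\theta$ theorem of Davis & Kahan (1970), with Weyl's inequality, gives
$$\rho(\widehat Q_0-Q_0)\leqslant2\rho(\widehat V^{\mathrm T}S\widehat V-V^{\mathrm T}MV)/g.$$
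Finally, since the two projectors have equal rank,
$$\rho(\widehat VQ_0\widehat V^{\mathrm T}-Q)=\rho\{(\mathrm I-Q)\widehat VQ_0\}\leqslant\rho(\widehat V-V).$$
The triangle inequality completes the proof. ∎

### S4. *Proof of Proposition 1*

Lemma S3 gives Condition 2. Fix $j$ and $u$. Let $P_\ell$ project onto the span of $\{\Pi_k(u_\ell):k\in G_\ell\}$. Put $e_\ell=\rho(\widehat P_\ell-P_\ell)$ and $\nu=\lambda_j(u_D)$.

The matrix $\Omega=\Pi'\Pi^{\mathrm T}$ is skew-symmetric with $\rho(\Omega)\leqslant1$, and
$$\Gamma'=\Pi\Lambda'\Pi^{\mathrm T}+\Omega(\Gamma-\nu\mathrm I)-(\Gamma-\nu\mathrm I)\Omega.\tag{S8}$$
The same identity with $3/2$ in place of $\nu$ shows that $\rho(\Gamma')\leqslant2$.

*The initial projector.* Write $\Delta=\widetilde\Gamma-\Gamma(u_D)$ and $W=\widetilde\Gamma-E\widetilde\Gamma$, so that $\rho(\Delta)\leqslant\rho(W)+\gamma/100$. Define
$$R=\sum_{k\notin G_D}\{\lambda_k(u_D)-\nu\}^{-1}\Pi_k(u_D)\Pi_k(u_D)^{\mathrm T}.$$
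By Lemma S3(ii), $\rho(R)\leqslant2/\gamma$.

Let $\widehat V$ contain the eigenvectors selected in Step 2, with $\widetilde\Gamma\widehat V=\widehat V\widehat\Lambda$. Weyl's inequality gives $\rho(\widehat\Lambda-\nu\mathrm I)\leqslant\gamma/16+\rho(\Delta)$. Also
$$\{\Gamma(u_D)-\nu\mathrm I\}\widehat V=\widehat V(\widehat\Lambda-\nu\mathrm I)-\Delta\widehat V.\tag{S9}$$
Multiply on the left by $R$, and use $\rho\{(\mathrm I-P_D)\widehat V\}=e_D$. This yields
$$e_D\leqslant(2/\gamma)\{\gamma/16+2\rho(\Delta)\}e_D+\rho(R\Delta P_D).$$
If $\rho(W)\leqslant\gamma/20$, it follows that $e_D\leqslant2\rho(R\Delta P_D)$. Otherwise $e_D\leqslant1\leqslant400\rho(W)^2/\gamma^2$.

To bound the bias in $R\Delta P_D$, take $|w-u_D|\leqslant h_D$ and write
$$\Gamma(w)-\nu\mathrm I=(\mathrm I+F)M(\mathrm I+F)^{\mathrm T},\qquad M=\Pi(u_D)\{\Lambda(w)-\nu\mathrm I\}\Pi(u_D)^{\mathrm T},$$
where $\rho(F)\leqslant h_D$. We have $RMP_D=0$, $\rho(MP_D)\leqslant2\gamma$, $\rho(RM)\leqslant3$ and $\rho(M)\leqslant1$. Since $R\{\Gamma(u_D)-\nu\mathrm I\}P_D=0$, expansion gives
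$$\rho[R\{\Gamma(w)-\Gamma(u_D)\}P_D]\leqslant4h_D+3h_D+2h_D^2/\gamma\leqslant9h_D.$$

For the random part, let $Q_i$ project onto the $\Pi_k(u_D)$ with $|b_D(k)-b_D(j)|<2^i$. Its rank is at most $\min(N,2^{i+1}N\gamma)$. Lemma S3(ii) gives $\rho\{R(Q_{i+1}-Q_i)\}\leqslant2^{1-i}/\gamma$. By Lemma S4 and (S6),
$$|\rho(RWP_D)|_8\leqslant\sum_{i\geqslant0}\frac{2^{1-i}}\gamma\,|\rho(Q_{i+1}WQ_{i+1})|_8\leqslant C\Big(\frac N{\gamma n_D}\Big)^{1/2}\leqslant Ch_D.$$
Likewise $|\rho(W)|_8\leqslant C\gamma^{1/2}h_D$. Hence the variable
$$\xi_D=\{\rho(RWP_D)+\rho(W)+\rho(W)^2/\gamma^2\}/h_D$$
satisfies $|\xi_D|_4\leqslant C$, and
$$e_D\leqslant Ch_D(1+\xi_D).\tag{S10}$$
If some level is active, (S5) and (S9) also give
$$\rho[\{\Gamma(u_D)-\nu\mathrm I\}\widehat P_D]\leqslant Ch_D(1+\xi_D).\tag{S11}$$

*Noise at the active levels.* Put
$$\xi_\ell=\rho\{\widehat P_{\ell+1}(S_\ell-ES_\ell)\widehat P_{\ell+1}\}/h_\ell .$$
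The projector $\widehat P_{\ell+1}$ has rank at most $m_{\ell+1}$. It uses only the subsamples $\mathcal T_i$ with $i>\ell$, so it is independent of $S_\ell$. The matrix $v_\ell S_\ell$ is a difference of two averages, each of $L_\ell n_\ell$ terms.

Applied conditionally, Lemma S4 and (S6) give $|\xi_\ell|_4\leqslant C2^{-\ell/2}$. Thus
$$\xi=1+\xi_D+\sum_{\ell\ \mathrm{active}}\xi_\ell\qquad\text{satisfies}\qquad|\xi|_4\leqslant C.$$

*Bias at the active levels.* Let $M_\ell=\Pi(u_\ell)\,\mathrm{diag}(\mu_1,\ldots,\mu_N)\,\Pi(u_\ell)^{\mathrm T}$. For $w\in J_\ell$ we have $|w-u_D|\leqslant Ch_\ell$. The range of $\widehat P_{\ell+1}$ lies within that of $\widehat P_D$, so (S11) implies
$$\rho[\{\Gamma(w)-\nu\mathrm I\}\widehat P_{\ell+1}]\leqslant Ch_\ell\xi.$$
By (S8) and $\rho\{\Pi(w)-\Pi(u_\ell)\}\leqslant2h_\ell$,
$$\rho\big[\widehat P_{\ell+1}\{\Gamma'(w)-\Pi(u_\ell)\Lambda'(w)\Pi(u_\ell)^{\mathrm T}\}\widehat P_{\ell+1}\big]\leqslant Ch_\ell\xi.$$

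Match the sampled times as in Lemma S3(iv). Then $v_\ell(ES_\ell-M_\ell)$ is a signed average of integrals of the matrix in braces, each over an interval of length at most $2v_\ell$. Combining bias and noise gives
$$\rho\{\widehat P_{\ell+1}(S_\ell-M_\ell)\widehat P_{\ell+1}\}\leqslant Ch_\ell\xi.\tag{S12}$$

*Propagation of the error.* Let $P$ project onto the span of $\{\Pi_k(u_\ell):k\in G_{\ell+1}\}$. Then $\rho(\widehat P_{\ell+1}-P)\leqslant e_{\ell+1}+Ch_\ell$. Apply Lemma S5 with $M=M_\ell$, $S=S_\ell$ and $g=\alpha2^{-\ell-1}$, as permitted by Lemma S3(iv). By (S10) and (S12), there is an absolute constant $C_1$ such that
$$e_D\leqslant C_1h_D\xi,\qquad e_\ell\leqslant e_{\ell+1}+C_12^\ell(e_{\ell+1}^2+h_\ell\xi).$$

Suppose that $4C_1^2\epsilon\xi\leqslant1$. We claim that $e_\ell\leqslant4C_1\epsilon\xi2^{-\ell}$. This holds at $\ell=D$. If it holds at $\ell+1$, then $e_{\ell+1}\leqslant2C_1\epsilon\xi2^{-\ell}$ and $e_{\ell+1}^2\leqslant h_\ell\xi$, so the recursion gives it at $\ell$. If instead $4C_1^2\epsilon\xi>1$, then trivially $e_\ell\leqslant1<4C_1^2\epsilon\xi$.

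In both cases the final rank-one projector has error at most $C\epsilon\xi$. Its time is within $C\epsilon$ of $u$. Therefore, uniformly in $j$ and $u$,
$$E\,d(u)^4\leqslant C\epsilon^4,\qquad d(u)=\min_{\iota=\pm1}\|\iota\widehat\pi_j(u)-\Pi_j(u)\|.\tag{S13}$$

*Signing.* By (S13) and a union bound, $d(g/K)\leqslant1/4$ for all $g$, except on an event of probability at most $C\epsilon^3$. Off that event, correctly signed neighbours are within $1/2+\epsilon<\sqrt2$ of each other. Step 4 therefore produces the correct signs, up to one common factor $\iota$.

Between $g/K$ and $(g+1)/K$, the error is then at most $d(g/K)+d\{(g+1)/K\}+\epsilon$. On the exceptional event it is at most $2$. Squaring, integrating and taking expectations completes the proof. ∎

### S5. *Proofs of Theorem 2 and Corollary 1*

The zero estimator shows that $\mathcal R(\Lambda)\leqslant1$ for every $\Lambda$. Whenever the value of $\epsilon$ chosen below exceeds $\epsilon_0$, this already gives $\mathcal R(\Lambda)\leqslant C\epsilon$ for any distinct constant eigenvalues in $[1,2]$. We may therefore assume that $\epsilon\leqslant\epsilon_0$.

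For the second and third terms of the minimum, take $m=L=1$ and
$$\epsilon=\min\{(N^2/T)^{1/3},(N^3/T^2)^{1/7}\}.$$
Then (8) holds, and Proposition 1 gives an example without coalescences.

For the fourth term, let $\bar c>0$ and take
$$L=\lceil2B\log(2+\bar c/N)\rceil,\qquad\epsilon=\Big(\frac{2N^4L^2}{\bar c\,T^2}\Big)^{1/8},\qquad m=\Big\lfloor\frac{\bar c\,\epsilon}{NL}\Big\rfloor.$$
If $m\leqslant1$, then $\bar c\epsilon<2NL$. This gives $\epsilon^7>N^3/T^2$, so the previous example suffices.

If $m\geqslant2$, then $m\leqslant\bar c/N$ and $xL\leqslant\bar c\epsilon/N^2\leqslant\epsilon$, so (3) holds. The number of coalescences is at most $NmL/\epsilon\leqslant\bar c$. Since $x\geqslant\bar c\epsilon/(2N^2L)$,
$$N\epsilon^{-7/2}(L/x)^{1/2}\leqslant\sqrt2\,N^2L\,\bar c^{\,-1/2}\epsilon^{-4}=T,$$
which verifies (8). Theorem 2 follows on choosing the best of these examples, with Lemma S3(iii) giving its last assertion.

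Finally, $\epsilon^*\to0$ if and only if $T\gg\min(N^{3/2},N^2/\bar c^{\,1/2})$, which is equivalent to (2). The same calculation applied to the bound in Theorem 2 gives the sufficient conditions in Corollary 1. ∎
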